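# The Price of Unknown Gradient Divergences in Device Scheduling for Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schedulers for wireless federated learning (FL) often rely on the gradient divergence $\delta_i$ of each device, which must be estimated during training. We determine the cost of not knowing these values, for convex Lipschitz losses of any smoothness and $M$ devices with equal amounts of data. With $K$ rounds and $N\ge M$ uploads, the optimal dimension-free error is the sum of a round term and an upload term. The upload term is governed by the mean of the $\delta_i$ if the scheduler knows them, and by their root mean square if it ignores the data. If it must learn them, the term is governed by the root mean square after the $\Theta(N/M)$ largest values are deleted, or by the mean if that is larger. The bounds match up to polylogarithmic factors in the error and the budgets. The lower bounds cover randomized policies with any finite number of bounded black-box local queries, in high dimension, when no $\delta_i$ is below half the mean. The upper bounds assume exact solutions of regularized local problems. When only the mean divergence is constrained, learning adds an error of order $(M/N)^{3/2}$.

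## I. Introduction

Much of the data useful for machine learning stays on phones and sensors. Federated learning (FL) [2] trains a model on such data in rounds, with a base station (BS) collecting updates from some of the devices in each round. Over a wireless link, each round costs computation time and each upload uses shared spectrum. A training deadline therefore limits both the number of rounds and the number of uploads.

Shi et al. [1] asked which schedule gives the smallest loss within a deadline. Following [3], they measure how non-i.i.d. device $i$ is by a bound $\delta_i$ on the distance between its gradient and the global gradient. These bounds are unknown, so their policy estimates them online and reuses old estimates for unscheduled devices. A difficulty remains. A device may agree with the others at every model visited so far and disagree strongly at the next one, and the BS finds out only by scheduling it. How close can a scheduler that learns the divergences come to one that knows them?

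Several policies adapt to the data. Sampling probabilities are fitted from estimated statistics in [4] and learned by bandit methods in [5]. The policies of [6], [7] use reports from devices before selecting them. On the side of fundamental limits, round complexity is studied in [8]. Tight bounds for finite sums with a common Lipschitz or smoothness constant are given in [9], and an optimal mini-batch method in [10]. Later work treats unequal smoothness constants [11], unequal query costs [12], unequal worker speeds [13], and capped participation under Hessian similarity [14]. The price of unknown global parameters in stochastic optimization is studied in [15]. To our knowledge, none of these results determines the cost of not knowing which device has which divergence.

The closest technique is that of Carmon et al. [16]. They show that minimizing the *maximum* of $M$ losses needs order $M\epsilon^{-2/3}$ queries, by hiding the links of a chain in randomly permuted components. We apply this idea to an average of losses, with parallel chains of different strengths.

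In this paper, we characterize the optimal error for each divergence profile, in the convex black-box model of Section II. Our contributions are as follows.

- We prove lower bounds for schedulers that ignore, learn, or know the divergences. They hold in high dimension when $N\ge M$ and every $\delta_i$ is at least half the mean. A learning scheduler can remove the influence of only $O(1)$ of the most divergent devices per $M$ uploads.
- We give a policy that attains the learning bound up to polylogarithmic factors, using exact local subproblem solutions. It needs no information about the divergences or the smoothness.
- We convert these bounds into training times when computation latencies and channel gains lie in bounded ranges. The three kinds of scheduler are separated by powers of $M$.

The case of known divergences mostly recombines ideas from [8]–[10] and serves as a benchmark. The main result is the learning case.

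Section II gives the model, and Section III presents the bounds and the policy. Section IV compares the three kinds of scheduler, and Section V concludes.

## II. System Model

One BS serves $M\ge2$ devices with equal amounts of data. The objective is
$$F(w)=\frac1M\sum_{i=1}^M F_i(w),\qquad w\in\mathbb R^d .$$
Table I lists the main notation. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

**Table I. Main notation**

| Notation | Definition |
|---|---|
| $\Pi_k$ | Devices scheduled in round $k$ |
| $K$; $N=nM$; $T$ | Budgets for rounds, uploads and time |
| $\rho$; $\beta$; $R$ | Lipschitz constant; smoothness; bound on $\lVert w^*\rVert$ |
| $\delta_i$; $\delta$ | Divergence of device $i$; mean divergence |
| $\delta_{(1)}\ge\dots\ge\delta_{(M)}$ | Sorted divergence profile |
| $\tilde w$; $F^*$ | Output model; minimum of $F$ |

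We use the assumptions of [1], together with a bound on the initial distance.

**Assumption 1.** Each $F_i$ is convex, $\rho$-Lipschitz and $\beta$-smooth, where $\beta=\infty$ means only differentiable. For all $i$ and $w$, we have $\|\nabla F_i(w)-\nabla F(w)\|\le\delta_i$. The function $F$ has a minimizer $w^*$ with $\|w^*\|\le R$.

### A. Federated Learning over Wireless Networks

Round $k$ has three steps.

1. The BS chooses a nonempty set $\Pi_k$ and sends arbitrary messages to its members.
2. Each $i\in\Pi_k$ makes up to $\tau$ adaptive queries to its own loss. A query at $x$ returns $F_i(x)$, $\nabla F_i(x)$, and the minimizer over $v$ of $F_i(v)$ plus a penalty. The device may choose any strongly convex penalty that depends only on $\|v-x\|$.
3. Each $i\in\Pi_k$ makes one upload. The other devices are silent.

The losses are accessed only through these queries. Query points and the output have norm at most $R'$. Both $\tau$ and $R'$ are arbitrary finite numbers that do not depend on $d$.

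Our lower bounds allow uploads of any size. Our policy uploads one vector and $O(1)$ scalars at a time. A round that schedules all devices is called a *sweep*.

### B. Latency Model

Let $t_k^*(\Pi)$ be the latency of round $k$ under the best bandwidth allocation, which is computed in [1]. Latencies are independent of the losses. For the statements about time, we assume that
$$t_0+t_1|\Pi|\ \le\ t_k^*(\Pi)\ \le\ \xi\,(t_0+t_1|\Pi|)\tag{1}$$
for some $t_0,t_1>0$ and $\xi\ge1$.

This holds in the FDMA system of [1] if computation latencies lie in $[t_{\min},t_{\max}]$ and full-band signal-to-noise ratios lie in $[\nu_{\min},\nu_{\max}]$, with positive endpoints. Let $S$ be the upload size and $B$ the bandwidth. Some scheduled device gets at most a fraction $1/|\Pi|$ of the band, and an equal split is always feasible. Hence (1) holds with
$$t_0=t_{\min},\qquad t_1=\frac{S}{B\log_2(1+M\nu_{\max})},\qquad \xi=\max\Big\{\frac{t_{\max}}{t_{\min}},\frac{\log(1+M\nu_{\max})}{\log(1+\nu_{\min})}\Big\}.$$

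### C. Problem Formulation

We seek the policy that minimizes the worst-case value of $\mathbb E F(\tilde w)-F^*$ subject to $\sum_k t_k^*(\Pi_k)\le T$. By (1), it suffices to study policies with at most $K$ rounds and at most $N=nM$ uploads, for integers $1\le n\le K$. All policies may be randomized and may observe the latencies.

**Definition 1.** An *informed* policy is given $(\delta_1,\dots,\delta_M)$. A *learning* policy is given at most the sorted profile, and may choose $\Pi_k$ from everything uploaded so far. An *oblivious* policy is a learning policy whose sets $\Pi_k$ depend only on the latencies and its own random bits.

Random and channel-based schedulers are oblivious. The policy of [1], run with full local gradients, is a learning policy.

## III. Device Scheduling with Unknown Divergences

### A. Convergence Analysis

For an integer $s\ge0$, define the trimmed divergence
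$$\Delta_s=\max\Big\{\delta,\ \Big(\frac1M\sum_{j>s}\delta_{(j)}^2\Big)^{1/2}\Big\}.$$
Thus $\Delta_0$ is the root mean square of the profile, and $\Delta_s=\delta$ for $s\ge M$. Put
$$\phi(x,k)=\min\Big\{\frac{xR}{k},\frac{\beta R^2}{k^2}\Big\},\qquad \Psi_s=\phi(\delta,K)+\phi\big(\Delta_s,\ N/\sqrt M\big).$$
The kind of policy determines the trimming level:
$$s=0\ \text{ (oblivious)},\qquad s=16N/M\ \text{ (learning)},\qquad s=M\ \text{ (informed)}.\tag{2}$$

**Theorem 1.** Let $\delta/2\le\delta_i\le2\rho$ for all $i$. Fix $\tau$, $R'$ and a kind of policy, and take $s$ from (2). For large enough $d$, there is a distribution over problems on which every policy of that kind, with at most $K$ rounds and $N=nM$ uploads, has
$$\mathbb E\,[F(\tilde w)-F^*]\ \ge\ c\,\Psi_s .$$
The problems satisfy Assumption 1 with the given profile in the informed case, and with a permutation of it in the other two cases.

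*Proof.* See Appendix A.

The condition $\delta_i\le2\rho$ loses nothing, since the losses are $\rho$-Lipschitz. Some lower bound on the $\delta_i$ is needed, because a device with $\delta_i=0$ can minimize $F$ alone. Replacing each $\delta_i$ by $\delta_i+\delta$ enforces our lower bound and changes $\Psi_s$ by a factor of at most 2.

### B. Device Scheduling Algorithm

The policy works in stages, each with an accuracy parameter $\epsilon$. Let $A=e^{22}$, and let $C_0,c_0,C_3$ be absolute constants fixed in Appendix B. Set
$$K'=\min\{K,n\sqrt M\},\quad r=\frac R{K'},\quad \mu=\frac{\epsilon}{R^2},\quad \lambda=n^2\mu,\quad \sigma=\frac{C_0\epsilon}{r},\quad L=\frac\sigma r,$$
$$\bar\sigma=\frac{\sigma n\sqrt M}{K'},\quad b_0=\frac{\bar\sigma^2}{\epsilon},\quad n_0=\min\{n,M\},\quad \theta_0=A\bar\sigma\sqrt{M/n_0}.$$
These parameters satisfy
$$\mu\le\lambda\le L\le b_0=C_0^2M\lambda,\qquad \sigma\le\bar\sigma,\qquad L\epsilon=\sigma^2/C_0.\tag{3}$$

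Device $i$ has a weight $b_i$ and a threshold $\theta_i$. With the penalty $H(v)=\sigma r(\cosh(\|v\|/r)-1)$, define
$$E_i(x)=\min_v\{F_i(v)+H(x-v)\},\qquad G_i(x)=\min_v\Big\{E_i(v)+\frac{b_i}2\|x-v\|^2\Big\}.$$
One local query gives the gradient of either function. Let $E$ and $G$ be their averages over the devices, and put $\Phi(x)=G(x)+\frac\mu2\|x\|^2$. Let $\bar w(x)$ be the average of the $M$ minimizers that define the values $E_i(x)$.

The two penalties have different roles. The exponential growth of $H$ limits the drift of every device without knowledge of $\delta_i$, which saves rounds. The quadratic penalty makes $G_i$ smooth enough to be sampled rarely, which saves uploads. It also weakens the influence of a highly divergent device, so such a device must be detected and given a larger weight.

Algorithm 1 solves a regularized problem by sampling devices in proportion to their weights. It combines variance reduction with importance sampling [17] and accelerated stochastic descent [18].

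> **Algorithm 1: Sampled solver** for $P=G+q$, with $q$ a known quadratic, started at $x_0$
>
> 1. Set $m=\lceil Mn/K'\rceil$, $a=c_0n/K'$, $\pi_i=b_i/\sum_jb_j$ and $x=z=x_0$.
> 2. Run $\lceil C_3\ell\rceil$ epochs. In each, set $x^{\rm s}=x$, collect all $\nabla G_i(x^{\rm s})$ in a sweep, and repeat the following $\lceil6/a\rceil$ times.
>    - Set $\hat x=(x+az)/(1+a)$. Draw $i_1,\dots,i_m$ independently from $\pi$ and schedule them.
>    - Form $v=\nabla q(\hat x)+\nabla G(x^{\rm s})+\frac1m\sum_{l=1}^m\frac{\nabla G_{i_l}(\hat x)-\nabla G_{i_l}(x^{\rm s})}{M\pi_{i_l}}$.
>    - Set $z\leftarrow\big(z+a(\hat x-v/\lambda)\big)/(1+a)$ and $x\leftarrow\hat x-(a^2/\lambda)v$.
> 3. Return $x$.

Here $\ell$ is the logarithmic parameter of Theorem 2 below. Algorithm 2 is an accelerated proximal point method [19], [20] that tests each step before accepting it. Call a point $p$ *calm* if $\|\nabla G(p)\|\le\sigma$. We will show that, at a calm point, a large local gradient proves that the device has a large divergence.

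> **Algorithm 2: One stage**, with input $w$ and accuracy $\epsilon$
>
> 1. Set $x=z=w$, $\alpha=1/n$, $J=\lceil\log_2(L/\lambda)\rceil$, and $b_i=b_0$, $\theta_i=\theta_0$ for all $i$.
> 2. Make $\lceil C_3n\ell\rceil$ attempts, each as follows.
>    - Set $\hat x=(x+\alpha z)/(1+\alpha)$. For $j=0,\dots,J$, obtain $p_j$ by running Algorithm 1 from $x$ on
> $$P_j(v)=\Phi(v)+\tfrac\lambda2\|v-\hat x\|^2+\tfrac{(2^j-1)\lambda}2\|v-x\|^2 .$$
>    - For each $j$, collect all $\nabla G_i(p_j)$ and $\|\nabla E_i(p_j)\|$ in a sweep.
>    - *Test.* If $\|\nabla E_i(p_j)\|>\theta_i$ for some $i$ and some calm $p_j$, flag one such device: set $\theta_i\leftarrow2\theta_i$ and then $b_i\leftarrow b_0+\sigma\theta_i/\epsilon$.
>    - *Accept.* If no flag was raised, $p_0$ is calm and $\|\nabla P_0(p_0)\|^2\le\lambda\epsilon/n$, set $z\leftarrow\big(z+\alpha(p_0-\nabla\Phi(p_0)/\mu)\big)/(1+\alpha)$ and $x\leftarrow p_0$.
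> 3. Return $\bar w(x)$, computed in a sweep.

A flag discards only the current attempt. Earlier progress, including the momentum $z$, is kept. This is why each discovery costs only a polylogarithmic multiple of $M$ uploads.

### C. The Whole Policy

Starting from $w=0$, run stages with $\epsilon=2^{-j}\rho R$ for $j=0,\dots,\ell$, passing each output to the next stage. Do this separately for three variants.

- **Variant 1.** The learning policy uses Algorithm 2 as written. The oblivious policy omits the test. The informed policy omits the test and sets $b_i=b_0+\sigma\delta_i/\epsilon$ for devices with $\delta_i>\sigma$.
- **Variant 2.** Use $G_i=E_i$, omit the test, and keep $b_i=b_0$ for sampling.
- **Variant 3.** As in Variant 2, but with $G_i=E_i=F_i$ and $\bar w(x)=x$.

Variants 2 and 3 exploit smoothness when $\beta$ is small. Finally, evaluate $F$ at $0$ and at every stage output, and return the best point as $\tilde w$.

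**Theorem 2.** Fix a kind of policy, take $s$ from (2), and let $\ell\ge\log_2(2MK)$ be an integer. The policy above uses at most $C\ell^4K$ rounds and $C\ell^4N$ uploads. In every dimension, and for every problem satisfying Assumption 1,
$$\mathbb E F(\tilde w)-F^*\ \le\ C\big(\ell\,\Psi_s+2^{-\ell}\rho R\big).$$
The oblivious and learning versions need only $M,K,n,\ell,R$ and $\rho$.

*Proof.* See Appendix B.

Taking $\ell\asymp\log(2MK+\rho R/\Psi_s)$ makes the second term negligible. Theorem 1 lets the policy know the sorted profile, while Theorem 2 does not use it. Knowing the values of the divergences is therefore worth at most polylogarithmic factors, unless one also knows which device has which value.

## IV. Comparison of Different Scheduling Policies

We first return to the time budget.

**Corollary 1.** Assume (1) and $T\ge t_0+t_1M$. Put $K=\lceil T/t_0\rceil$ and $n=\min\{K,\lceil T/(t_1M)\rceil\}$. Under the conditions of Theorem 1, every policy that finishes by time $T$ has worst-case expected error at least $c\Psi_s$. The policy of Theorem 2 finishes by time $C\xi\ell^4T$.

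Next suppose that only the mean divergence is constrained, so that the worst case is taken over all profiles with mean $\delta$.

**Corollary 2.** Let $\beta=\infty$ and $\rho\ge M\delta$. The largest value of $\Psi_s$ over such profiles has the order shown in Table II, and this order is attained by a profile allowed in Theorem 1. If (1) holds and $Q=\delta R/\epsilon\ge C\sqrt M$, the last column is the optimal dimension-free time to expected error $\epsilon$, up to a factor of $\xi$ and powers of $\log(M\rho R/\epsilon)$.

*Proof of both corollaries.* See Appendix C.

**Table II. Worst case over profiles with mean $\delta$**

| Policy | Error divided by $\delta R$ | Time to error $\epsilon$ |
|---|---|---|
| Oblivious | $\frac1K+\frac MN$ | $t_0Q+t_1MQ$ |
| Learning | $\frac1K+\frac{\sqrt M}N+\big(\frac MN\big)^{3/2}$ | $t_0Q+t_1\big(\sqrt M\,Q+MQ^{2/3}\big)$ |
| Informed | $\frac1K+\frac{\sqrt M}N$ | $t_0Q+t_1\sqrt M\,Q$ |

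At $Q\asymp\sqrt M$, the three policies need about $M^{3/2}$, $M^{4/3}$ and $M$ uploads. Online estimation thus gives a polynomial gain over channel-based scheduling, but remains polynomially behind prior knowledge. It catches up only when $N$ reaches order $M^2$.

The bounds also show how many devices are worth scheduling. For $\beta=\infty$, the upload term falls to the level of the round term when
$$N/K\ \gtrsim\ \sqrt M\,\Delta_s/\delta .$$
The experiments of [1] favor more devices per round when the data are less i.i.d. In this regime, the relevant quantity is how unevenly the divergence is spread over the devices. In the setting of Table II, with $K\ge\sqrt M$, the three policies need about $M$, $\sqrt M+M/K^{1/3}$ and $\sqrt M$ devices per round.

## V. Conclusion

For convex FL with black-box local losses, we have determined the cost of unknown gradient divergences up to polylogarithmic factors. With $N\ge M$ uploads, the best learning scheduler performs like an oblivious one from whose profile the $\Theta(N/M)$ largest divergences have been removed.

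The policy is designed to establish this limit, and its constants are far too large for direct use. The results do not cover unequal data sizes, budgets below $M$ uploads, or a small fixed number of local gradient steps in the upper bound. The statements about time need (1), so they exclude unbounded latency distributions.

## Appendix A: Proof of Theorem 1

We use chain functions as in [8], with the flat regions and random rotation of [9]. The hidden assignment in Construction 3 follows the idea of [16]. We may assume $\delta>0$.

A problem consists of chains $p=1,\dots,P$ of a common length $h$. Chain $p$ has a radius $R_p$, with $\sum_pR_p^2=R^2$, and we put $a_p=R_p/\sqrt h$. The vectors $v_{p,l}$, for $l=1,\dots,h$, form a uniformly random orthonormal system in $\mathbb R^d$. Link $l$ of chain $p$ is the function $\zeta_p(z_{p,l}(w))$, where
$$z_{p,1}(w)=\langle v_{p,1},w\rangle-a_p,\qquad z_{p,l}(w)=\langle v_{p,l}-v_{p,l-1},w\rangle\quad(l\ge2),$$
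$$\zeta_p(z)=\int_0^{|z|}\min\{1,(4hu/a_p-1)_+\}\,du .$$
The function $\zeta_p$ is nonnegative, convex, 1-Lipschitz and $(4h/a_p)$-smooth. It vanishes for $|z|\le a_p/(4h)$, and $\zeta_p(z)\ge|z|-a_p/(2h)$.

Device $i$ holds $h_i\ge0$ pairwise non-adjacent links of one chain $p$, and $F_i$ is $\omega_i$ times their sum. The assignment of links is independent of the vectors. Non-adjacent links act in orthogonal directions, so $F_i$ is $\omega_i\sqrt{2h_i}$-Lipschitz and $(8h^{3/2}\omega_i/R_p)$-smooth.

We always choose $\omega_i\sqrt{2h_i}\le\delta_i/3$. Then $F_i$ is $\rho$-Lipschitz, and
$$\|\nabla F_i-\nabla F\|\le(\delta_i+\delta)/3\le\delta_i .$$
The point $w^*=\sum_{p,l}a_pv_{p,l}$ has norm $R$, and $F(w^*)=0=F^*$.

Define an *ideal run* of a policy as follows. At the start of a round, a prefix of each chain has been revealed, initially empty. Call the next link the frontier. Each scheduled device answers its queries using only its revealed and frontier links. At the end of the round, a frontier link becomes revealed if one of its holders was scheduled.

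Let $\pi_p$ be the probability that chain $p$ is not fully revealed at the end of the ideal run. Let $\chi_p$ be the smallest coefficient in $F$ of a link of chain $p$.

**Lemma 1.** For large enough $d$, every policy satisfies $\mathbb EF(\tilde w)\ge\frac14\sum_p(\pi_p-\frac16)\chi_pa_p$.

*Proof.* Condition on the assignment, the latencies and the policy's random bits. In the ideal run, a query of device $i$ is determined by the vectors of the revealed links and of its own frontier link, if it has one. Call all other vectors unseen by $i$.

The index of each exposed vector is determined by vectors exposed earlier. Hence, conditionally on the vectors seen by $i$, each unseen vector is uniform on the unit sphere of their orthogonal complement. Its inner product with the query has second moment at most $R'^2/(d-Ph)$. The same holds for the output and every unrevealed vector.

Apply Chebyshev's inequality and a union bound over the at most $N\tau+1$ points. For large $d$, with probability at least $5/6$, all these inner products are at most $\min_pa_p/(8h)$ in absolute value.

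On this event the real and ideal runs coincide. Since no device holds adjacent links, every link omitted from an ideal answer involves only vectors unseen by that device. Its value and gradient therefore vanish at the query. The regularized minimizer of the retained links differs from the query only in directions orthogonal to the omitted links. Those links are nonnegative and still vanish there, so this point also minimizes the full regularized loss.

If chain $p$ is not fully revealed, then $|\sum_lz_{p,l}(\tilde w)|=|\langle v_{p,h},\tilde w\rangle-a_p|\ge3a_p/4$. Hence $\sum_l\zeta_p(z_{p,l}(\tilde w))\ge a_p/4$, and the lemma follows. ∎

Each construction below gives, for some pair $(x,k)$, expected error $\gtrsim xR/k$ and smoothness $\lesssim xk/R$. Multiplying all losses by $\min\{1,c\beta R/(xk)\}$ makes them $\beta$-smooth and leaves error $\gtrsim\phi(x,k)$. The constants in $\omega_i$ are taken small enough that $\omega_i\sqrt{2h_i}\le\delta_i/3$.

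**Construction 1 (rounds, any policy).** Take one chain with $h=K+1$. One group of $\lfloor M/2\rfloor$ devices holds all odd links, and another such group holds all even links, with $\omega_i\asymp\delta/\sqrt h$. At most one link is revealed per round, so $\pi_1=1$. Since $\chi_1\asymp\delta/\sqrt h$, we obtain the pair $(\delta,K)$.

**Construction 2 (uploads, any policy).** Take $P=\lfloor M/2\rfloor$, $h=8n$ and $R_p=R/\sqrt P$. Each chain has its own two devices, holding the odd and the even links, with $\omega_i\asymp\delta/\sqrt h$. Revealing a chain takes $h$ uploads from its devices. So at most $N/h=M/8\le P/2$ chains are fully revealed. Since $\chi_p\asymp\delta/(M\sqrt h)$, we obtain $(\delta,n\sqrt M)$.

In the remaining constructions, the positions of the sorted profile are assigned to the devices by a uniformly random permutation.

**Construction 3 (learning policies).** Take $h=16n$ and $P=\lfloor M/(2h)\rfloor$, and suppose $P\ge1$. Link $l$ of chain $p$ is held only by the device in position $(p-1)h+l$. Put $\gamma_p=\delta_{(ph)}$ and $R_p=R\gamma_p/\|\gamma\|$, and use the coefficient $\omega_i\asymp\gamma_p$ on chain $p$.

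Fix $p$. Condition on the vectors, the latencies, the random bits and the holders of all other chains. Until link $l$ is revealed, the ideal run does not depend on who holds links $l,\dots,h$ of chain $p$. So when link $l$ becomes the frontier, its holder is uniform on a set of at least $M/2$ devices. The schedule then follows a fixed sequence until it includes that holder.

Call link $l$ *fast* if it is revealed and the rounds in which it is the frontier contain at most $M/4$ uploads in total. By the above, it is fast with probability at most $1/2$. At most $4n$ revealed links are not fast, so a fully revealed chain has at least $3h/4$ fast links. Markov's inequality gives $\pi_p\ge1/3$.

By Lemma 1, the error is $\gtrsim\|\gamma\|R/(M\sqrt h)$. The smoothness is $\lesssim h^{3/2}\|\gamma\|/R$. This gives the pair $(x,n\sqrt M)$ with $x=\|\gamma\|\sqrt{h/M}$.

Every position $j\ge(P+1)h$ exceeds $M/2$, so it has $\delta_{(j)}\le2\delta$. Since the profile is sorted,
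$$\sum_{j>h}\delta_{(j)}^2\le h\|\gamma\|^2+4M\delta^2 .$$
Thus $\Delta_{16n}\lesssim\max\{x,\delta\}$. If $P=0$, the same estimate gives $\Delta_{16n}\le2\delta$, and the construction is not needed.

**Construction 4 (oblivious policies).** The schedule is now independent of the permutation. So the device in any given position makes at most $n$ uploads in expectation. Take $h=8n$. We use two problems.

In the first, there are $\lfloor M/2\rfloor$ chains. Positions $2p-1$ and $2p$ hold the odd and even links of chain $p$. Put $\gamma_p=\delta_{(2p)}$, $\omega_i\asymp\gamma_p/\sqrt h$ and $R_p=R\gamma_p/\|\gamma\|$. Markov's inequality gives $\pi_p\ge3/4$, and we obtain $(\|\gamma\|/\sqrt M,\ n\sqrt M)$.

In the second, there is one chain. Position 1 holds the odd links with coefficient $\asymp\delta_{(1)}/\sqrt h$. Every other device holds the even links with coefficient $\asymp\delta_{(1)}/(M\sqrt h)$, which is allowed because $\delta_{(1)}\le M\delta$. Revealing the chain takes $4n$ uploads from position 1, so $\pi_1\ge3/4$. We obtain $(\delta_{(1)}/\sqrt M,\ n\sqrt M)$.

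Since $M\Delta_0^2\le\delta_{(1)}^2+2\|\gamma\|^2$, one of these two pairs has $x\gtrsim\Delta_0$.

For each kind of policy, choose the applicable construction with the largest bound. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

In Lemmas 2–6, constants written $C$, $C_1$ or $C_2$ do not depend on $C_0$. We then take $C_0$ large, $c_0$ small and $C_3$ large, in that order.

Call $\epsilon$ *admissible*

- for Variant 1, if $\epsilon\ge\ell\delta R/K'$ and $\epsilon\ge\Delta_sR/(n\sqrt M)$;
- for Variant 2, if $\epsilon\ge\ell\delta R/K'$ and $\epsilon\ge\beta R^2/(n^2M)$;
- for Variant 3, if $\epsilon\ge\beta R^2/K'^2$.

Since $\phi(\delta,K')\le\Psi_s$, there is a variant for which every $\epsilon\ge\ell\Psi_s$ is admissible. Fix this variant and an admissible stage.

In Variants 1 and 2, we have $\delta\le\epsilon/(\ell r)\le\min\{\sigma/2,\sqrt{L\epsilon}\}$. We also have $\Delta_s\le\bar\sigma$ in Variant 1, $\beta\le b_0$ in Variant 2, and $\beta\le L$ in Variant 3.

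Both loops use the following standard inequality for accelerated methods.

**Lemma 2.** Let $f$ be differentiable and $\kappa$-strongly convex, and let $\alpha>0$. For any $x,z,p,v,x^\circ$, put $\hat x=\frac{x+\alpha z}{1+\alpha}$ and $z^+=\frac{z+\alpha(p-v/\kappa)}{1+\alpha}$. Then
$$\begin{aligned}(1+\alpha)\Big[f(p)-f(x^\circ)+\tfrac\kappa2\|z^+-x^\circ\|^2\Big]\le{}& f(x)-f(x^\circ)+\tfrac\kappa2\|z-x^\circ\|^2+\tfrac{\alpha^2}{2\kappa}\|v\|^2\\&+(1+\alpha)\langle\nabla f(p),p-\hat x\rangle+\alpha\langle\nabla f(p)-v,z-x^\circ\rangle .\end{aligned}$$

*Proof.* Convexity and strong convexity give
$$f(p)-f(x)+\alpha\big(f(p)-f(x^\circ)\big)\le(1+\alpha)\langle\nabla f(p),p-\hat x\rangle+\alpha\langle\nabla f(p),z-x^\circ\rangle-\tfrac{\alpha\kappa}2\|p-x^\circ\|^2 .$$
The point $z^+$ minimizes $\alpha\langle v,\cdot\rangle+\frac{\alpha\kappa}2\|\cdot-p\|^2+\frac\kappa2\|\cdot-z\|^2$. Hence
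$$\tfrac{(1+\alpha)\kappa}2\|z^+-x^\circ\|^2\le\tfrac\kappa2\|z-x^\circ\|^2+\tfrac{\alpha\kappa}2\|p-x^\circ\|^2+\alpha\langle v,x^\circ-z^+\rangle-\tfrac\kappa2\|z^+-z\|^2 .$$
Add the two inequalities, and use $\alpha\langle v,z-z^+\rangle-\frac\kappa2\|z^+-z\|^2\le\frac{\alpha^2}{2\kappa}\|v\|^2$. ∎

We next record some properties of the smoothed losses in Variants 1 and 2. The convex conjugate $H^*$ is radial, with radial derivative $r\operatorname{arsinh}(\|y\|/\sigma)$. Its Hessian is at least $r/(\sigma+\|y\|)$ times the identity. Also $E_i^*=F_i^*+H^*$, and in Variant 1, $G_i^*=E_i^*+\|\cdot\|^2/(2b_i)$.

For the analysis only, define
$$\vartheta_i=A\max\{\sigma,\delta_i\},\qquad \tilde G_i(x)=\max_{\|y\|\le\vartheta_i}\{\langle y,x\rangle-G_i^*(y)\},$$
and let $\tilde G$ be the average. By strong convexity of the conjugates, $\tilde G_i$ is both $b_i$-smooth and $(\sigma+\vartheta_i)/r$-smooth. In Variant 3, put $\tilde G_i=F_i$. In all variants,
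$$\tilde G_i\le G_i\le E_i\le F_i,\qquad \tilde G_i\text{ is }b_i\text{-smooth},\qquad \tilde G\text{ is }3AL\text{-smooth}.\tag{4}$$
The standard bounds for a Moreau envelope give
$$E_i(x)-G_i(x)\le\|\nabla E_i(x)\|^2/(2b_i),\qquad \|\nabla G_i(x)\|\le\|\nabla E_i(x)\|.\tag{5}$$

In Variants 1 and 2, let $y$ be the gradient at $x$ of $E_i$, $G_i$ or $\tilde G_i$, and put $Y=\|y\|$. The optimality condition for the conjugate problem is
$$y=\nabla F_i(x-u),\qquad u=Uy/Y,\qquad U=r\operatorname{arsinh}(Y/\sigma)+Y/b_i+\nu,\tag{6}$$
with $u=0$ if $y=0$. The term $Y/b_i$ is absent for $E_i$ and in Variant 2. The multiplier $\nu\ge0$ is zero except for $\tilde G_i$ when $Y=\vartheta_i$. The subdifferential sum rule applies because $\nabla F_i(w^*)$ lies in the domain of $F_i^*$ and has norm below $\vartheta_i$.

Call a device *regular* if $\delta_i\le\sigma$. At least half of the devices are regular.

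**Lemma 3.** Consider Variant 1 or 2, and suppose that all regular devices have $b_i=b_0$. If $\|\nabla G(x)\|\le\sigma$ or $\|\nabla\tilde G(x)\|\le\sigma$, then for every $i$ the gradients of $E_i$, $G_i$ and $\tilde G_i$ at $x$ have norm less than $\vartheta_i$. In particular, $G_i$ and $\tilde G_i$ have the same value and gradient at $x$.

*Proof.* Take $(y,u)$ as in (6) for device $i$, and $(y',u')$ for device $j$. Put $\omega=\delta_i+\delta_j$. Let $\gamma$ be the cosine of the angle between $y$ and $y'$, taken to be 0 if either vanishes. Monotonicity of $\nabla F$ gives $\langle y-y',u-u'\rangle\le\omega(U+U')$, that is,
$$\gamma\,(YU'+Y'U)\ \ge\ (Y-\omega)U+(Y'-\omega)U'.\tag{7}$$

First work in the family, $(G_i)$ or $(\tilde G_i)$, whose average gradient has norm at most $\sigma$. Suppose every regular device has gradient norm above $8\sigma$, and fix a regular $j$.

For regular $i$, the relation between $Y$ and $U$ in (6) is the same monotone relation as for $j$. So $YU+Y'U'\ge YU'+Y'U$. Since $\omega\le2\sigma$, (7) gives $\gamma\ge3/4$ and $\gamma Y\ge6\sigma$.

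For every $i$ we have $\gamma Y\ge-\omega$. This is clear unless $Y>\omega$ and $\gamma<0$, and in that case (7) gives $\gamma YU'\ge-\omega U'$.

The component of the average gradient along $y'$ is therefore at least $3\sigma-(\delta+\sigma)>\sigma$, a contradiction. Hence some regular $j$ has $Y'\le8\sigma$. By (6) and $b_0\ge L$, it has $U'\le11r$.

Now take any $i$ and any of its three functions. If $U\le22r$, then $Y\le\sigma\sinh22<\vartheta_i$. Otherwise $U>2U'$, and (7) gives
$$(Y-Y')(U-U')\le\omega(U+U')\le3\omega(U-U').$$
Thus $Y\le11\sigma+3\delta_i<\vartheta_i$. ∎

By Lemma 3, a device can be flagged only when $\theta_i<\vartheta_i$. Since $\theta_0\ge A\sigma$, regular devices are never flagged. By induction, the hypothesis of Lemma 3 holds throughout the stage.

Call a calm point $x$ *clean* if $\|\nabla E_i(x)\|\le\theta_i$ for all $i$. When the test is omitted, call every calm point clean. Every accepted point is clean at the time of its acceptance.

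**Lemma 4.**

(a) At most $17n\ell$ flags are raised, and the average weight satisfies $\bar b\le3Ab_0$.

(b) At a clean point, $F(\bar w(x))\le G(x)+C\epsilon$ and $\|\bar w(x)-x\|\le CR$.

(c) Each flag may increase the value of $G$ at the current iterate. After the first acceptance, these increases sum to at most $C\epsilon$.

*Proof.* Variant 3 is trivial, so consider the other two.

(a) Flags occur only in the learning version of Variant 1. A flagged device has $\delta_i>\bar\sigma\sqrt{M/n_0}$. Since $\sum_{j>16n}\delta_{(j)}^2\le M\bar\sigma^2$, there are at most $17n_0$ such devices.

A flagged device always has $\theta_i\le2A\delta_i\le2AM\sigma$, so it is flagged at most $\ell$ times. Also $\bar b\le b_0+2A\sigma\delta/\epsilon\le3Ab_0$. The informed weights satisfy the same bound.

(b) Let $v_i$ be the minimizer defining $E_i(x)$. The functions $F_i-F$ are $\delta_i$-Lipschitz and sum to zero. By Jensen's and Fenchel's inequalities,
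$$F(\bar w(x))\le\frac1M\sum_i\big[F_i(v_i)+\delta_i\|x-v_i\|\big]\le E(x)+\frac rM\sum_i\delta_i\operatorname{arsinh}\frac{\delta_i}\sigma\le E(x)+\epsilon .$$
The last step uses $\operatorname{arsinh}(M/2)\le\ell$. By (6) and Lemma 3, $\|x-v_i\|\le r\vartheta_i/\sigma$, so $\|\bar w(x)-x\|\le2AR$.

It remains to bound $E(x)-G(x)$ in Variant 1. We use (5) and Lemma 3, and split the devices into groups.

- Devices outside the first $s$ positions of the sorted profile contribute at most $A^2(\sigma^2+\bar\sigma^2)/(2b_0)\le A^2\epsilon$. This settles the oblivious case.
- In the learning case, there are at most $16n_0$ unflagged devices in the first $s$ positions. Each contributes at most $\theta_0^2/(2Mb_0)=A^2\epsilon/(2n_0)$. A flagged device contributes at most $\theta_i\epsilon/(2M\sigma)\le A\delta_i\epsilon/(M\sigma)$.
- In the informed case, device $i$ contributes at most $A^2\epsilon\max\{1,\delta_i/\sigma\}/(2M)$.

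Each total is at most $C\epsilon$.

(c) Thresholds only grow, so the current iterate still satisfies $\|\nabla E_i(x)\|\le\theta_i$. By (4) and (5), flagging device $i$ raises $G(x)$ by at most $\theta_i^2/(2Mb_i)$, evaluated before the update.

For the first flag of a device, this is $A^2\epsilon/(2n_0)$. For later flags it is at most $\theta_i\epsilon/(2M\sigma)$, and these thresholds form a geometric sequence with sum at most $2A\delta_i$. Summing over the at most $17n_0$ flagged devices gives $C\epsilon$. ∎

**Lemma 5.** There is a constant $C_1\ge1$ with the following property. Suppose that the input of the stage satisfies
$$F(w)-F^*+\tfrac\mu2\|w\|^2\le C_1\epsilon.\tag{8}$$
After at least $Cn$ acceptances, $\bar w(x)$ satisfies (8) with right side $C_1\epsilon/2$. Moreover, at the start of every attempt,
$$P_0(x)\le F^*+C\epsilon,\qquad \|\nabla G(x)\|+\|\mu x+\lambda(x-\hat x)\|\le C\sqrt{L\epsilon}.\tag{9}$$

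*Proof.* Define
$$V=\Phi(x)-F^*-\tfrac\epsilon2+\tfrac\mu2\|z-w^*\|^2 .$$
For all weights we have $\Phi(w^*)\le F^*+\epsilon/2$. Before the first acceptance, $V\le(3C_1+1)\epsilon$.

Apply Lemma 2 with $f=\Phi$, $\kappa=\mu$, $p=p_0$, $v=\nabla\Phi(p_0)$ and $x^\circ=w^*$. Since $\alpha^2/\mu=1/\lambda$, completing the square shows that an acceptance gives
$$V^+\le\frac V{1+\alpha}+\frac{\|\nabla P_0(p_0)\|^2}{2\lambda}-\frac\lambda2\|p_0-\hat x\|^2 .\tag{10}$$
The middle term is at most $\epsilon/(2n)$. By Lemma 4(c), after $t$ acceptances,
$$V\le(1+\alpha)^{-t}(3C_1+1)\epsilon+C\epsilon .$$
Flags only increase $G$. So for $t\ge1$, Lemma 4(b) gives
$$F(\bar w(x))-F^*+\tfrac\mu2\|x\|^2+\tfrac\mu2\|z-w^*\|^2\le V+C\epsilon,\tag{11}$$
together with $\mu\|\bar w(x)-x\|^2\le C\epsilon$. These last three constants do not depend on $C_1$. Choosing $C_1$ large and then $t\ge Cn$ proves the first claim.

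By (8) and (11), we always have $\mu\|x\|^2+\mu\|z\|^2\le C\epsilon$. Hence $\lambda\|x-\hat x\|^2\le\mu\|x-z\|^2\le C\epsilon$. This proves (9), except for the bound on $\nabla G(x)$.

Suppose first that $x$ is an accepted point. By (11), $V^+\ge-C\epsilon$ at its acceptance, so (10) gives $\lambda\|p_0-\hat x\|^2\le C\epsilon$. The acceptance condition then gives $\|\nabla G(x)\|\le C\sqrt{\lambda\epsilon}$ at that time. By (5) and Lemma 3, all later flags together change $\nabla G(x)$ by at most $2A\delta\le2A\sqrt{L\epsilon}$.

Suppose instead that $x=w$. In Variant 3, use $\|\nabla F(w)\|^2\le2\beta C_1\epsilon$. Otherwise, (6) and convexity of $F$ give
$$(Y-\delta_i)U\le F(w)-F(w-u)\le C_1\epsilon .$$
If $Y>2\delta_i$, this implies $(Y/\sigma)\operatorname{arsinh}(Y/\sigma)\le2C_1/C_0$. For $C_0\ge4C_1$, it follows that $Y<\sigma$ and $Y^2\le4C_1L\epsilon$. Thus $\|\nabla G(w)\|\le2\delta+2\sqrt{C_1L\epsilon}$. ∎

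**Lemma 6.** Under (8), each attempt ends in a flag or an acceptance with conditional probability at least $1/2$.

*Proof.* *Step 1: choice of a subproblem.* Let $\Gamma_j=P_0(x)-\min P_j$. By (9) and $2^J\lambda\ge L$, we have $\Gamma_J\le C\epsilon$.

Write $P_j=f+2^{j-1}\lambda\|\cdot-x\|^2$, where $f$ is convex and does not depend on $j$. Evaluating $P_j$ at the midpoint of $x$ and the minimizer of $P_{j-1}$ shows that $\Gamma_j\ge\Gamma_{j-1}/2$.

For a large constant $C_2$, let $j$ be the least index with $\Gamma_j\le C_2\epsilon$. Then either $j=0$ or $\Gamma_j>C_2\epsilon/2$.

*Step 2: passage to a smooth problem.* Write $P_j=G+q$, and let $x^\circ$ be its minimizer. The Hessian of $q$ is $\lambda'I$ with $\lambda\le\lambda'\le3L$. Since $\lambda'\|x^\circ-x\|^2\le2C_2\epsilon$, (9) gives
$$\|\nabla G(x^\circ)\|=\|\nabla q(x^\circ)\|\le C\sqrt{L\epsilon}=C\sigma/\sqrt{C_0}.$$
For large $C_0$, the point $x^\circ$ is calm. By Lemma 3, it also minimizes $\tilde P=\tilde G+q$, with the same value. Put $D(v)=\tilde P(v)-\tilde P(x^\circ)$, so that $D(x)\le C_2\epsilon$.

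The Bregman divergence of $\tilde G$ from $x^\circ$ is at most $D$. By (4),
$$\|\nabla\tilde G(v)-\nabla\tilde G(x^\circ)\|^2\le6AL\,D(v).$$
Taking $C_0$ large and using Lemma 3 again, we get
$$D(v)\le288\,C_2\epsilon\quad\Longrightarrow\quad v\text{ is calm and }\nabla G_i(v)=\nabla\tilde G_i(v)\text{ for all }i.\tag{12}$$
In Variant 3 we have $G=\tilde G$, and Lemma 3 is not needed.

*Step 3: analysis of Algorithm 1.* Run it with $\tilde G_i$ in place of $G_i$, using the same random draws. In this step, $x,z,\hat x$ denote its internal variables. Let
$$W=D(x)+\tfrac\lambda2\|z-x^\circ\|^2,$$
which is initially at most $2C_2\epsilon$.

The function $\tilde P$ is $L'$-smooth with $L'=4AL$. By (3) and Lemma 4(a), a small enough $c_0$ ensures
$$a\le1,\qquad a^2L'\le\lambda,\qquad 4a\bar b/(\lambda m)\le1/100 .$$
The function $\sqrt D$ is $\sqrt{L'/2}$-Lipschitz, and $\|\hat x-x\|\le a\|z-x\|$. Hence $D(\hat x)\le9W$.

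The vector $v$ is an unbiased estimate of $\nabla\tilde P(\hat x)$. Compare both sampled gradients with $\nabla\tilde G_i(x^\circ)$ and use $b_i$-smoothness. This gives
$$\operatorname{Var}v\le\frac{\bar b}{mM}\sum_i\frac{\|\nabla\tilde G_i(\hat x)-\nabla\tilde G_i(x^{\rm s})\|^2}{b_i}\le\frac{4\bar b}m\big(D(\hat x)+D(x^{\rm s})\big).$$

Apply Lemma 2 with $f=\tilde P$, $\kappa=\lambda$, $\alpha=a$ and $p=\hat x$, and take expectations. Add the smoothness inequality for the step $\hat x-(a^2/\lambda)v$. The terms in $\|\nabla\tilde P(\hat x)\|^2$ cancel, leaving
$$\mathbb E\,W^+\le\frac W{1+a}+\frac{a^2}\lambda\operatorname{Var}v\le\Big(1-\frac a3\Big)W+\frac a{100}W_0,$$
where $W_0$ is the value at the start of the epoch. So each epoch at least halves $\mathbb EW$.

Within an epoch, $W_t+(\lceil6/a\rceil-t)aW_0/100$ is a nonnegative supermartingale that starts at no more than $2W_0$. Apply the maximal inequality and sum over the epochs. With probability at least $3/4$, we have $W\le32C_2\epsilon$ throughout. On this event, (12) applies at every query point and at the output. The run then coincides with the actual run of Algorithm 1.

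Also $\|\nabla\tilde P(x)\|^2\le2L'W$, and $nL'/\lambda\le4AC_0K^2$. For large $C_3$, Markov's inequality shows that the output satisfies $\|\nabla\tilde P\|^2\le\lambda\epsilon/n$ with probability at least $3/4$. Therefore, with probability at least $1/2$,
$$p_j\text{ is calm}\qquad\text{and}\qquad\|\nabla P_j(p_j)\|^2\le\lambda\epsilon/n.\tag{13}$$

*Step 4: outcome of the attempt.* Suppose (13) holds. If $j=0$, the attempt either raises a flag or accepts $p_0$. If $j>0$, then (9) and (13) give
$$G(p_j)\le P_j(p_j)\le\min P_j+\epsilon/2\le F^*+C\epsilon-C_2\epsilon/2 .$$
By Lemma 4(b), every clean point has $G\ge F^*-C\epsilon$. Neither constant here depends on $C_2$. So for large $C_2$, the point $p_j$ is calm but not clean, and a flag is raised. When the test is omitted, every calm point is clean, so the case $j>0$ cannot occur. ∎

We can now finish the proof. By Lemmas 4(a) and 6 and a Chernoff bound, for large $C_3$ the stage makes the $Cn$ acceptances required in Lemma 5 with probability at least $1-4^{-\ell}$. Its output then satisfies (8) for the next stage. The first input $w=0$ satisfies (8) because $F(0)-F^*\le\rho R$.

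With probability at least $1-2^{-\ell}$, all stages with $\epsilon\ge\ell\Psi_s$ succeed. The last of them has error at most $C_1\max\{\ell\Psi_s,2^{-\ell}\rho R\}$. If there is no such stage, then $\rho R<\ell\Psi_s$ and the point $0$ suffices. On failure the error is still at most $\rho R$. This proves the error bound.

There are $O(\ell)$ stages, $O(n\ell)$ attempts per stage, $O(\ell)$ subproblems per attempt, and $O(\ell)$ epochs per subproblem. An epoch uses $O(K'/n)$ rounds and $O(M)$ uploads. The totals are $O(\ell^4K)$ and $O(\ell^4nM)$, whether or not the stages are admissible.

All local gradients have norm at most $\rho$, and there are finitely many updates. So the query norms are bounded independently of $d$. The oblivious version uses a fixed pattern of sweeps and uniform samples, so it satisfies Definition 1. ∎

## Appendix C: Proof of Corollaries 1 and 2

By (1), a policy that finishes by time $T$ uses at most $T/t_0$ rounds and $T/t_1$ uploads. It also uses at most $M$ uploads per round. Thus Theorem 1 applies with the stated $K$ and $n$. Conversely, $t_0K+t_1nM\le4T$, so Theorem 2 gives the time bound. This proves Corollary 1.

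For Corollary 2, note that
$$\sum_{j>s}\delta_{(j)}^2\le\frac{M\delta}{s+1}\cdot M\delta,\qquad\text{so}\qquad \Delta_s\le\delta\max\Big\{1,\sqrt{\tfrac M{s+1}}\Big\}.$$
If $k=2(s+1)\le M$, give $k$ devices the divergence $\delta/2+M\delta/(2k)$, and give the others $\delta/2$. This profile has $\Delta_s^2\ge M\delta^2/(8k)$. If $k>M$, the constant profile attains the bound within a factor $\sqrt2$. Both profiles are allowed in Theorem 1. Substituting (2) gives the middle column of Table II.

At $T=t_0+t_1M$ we have $n\le2$, so the error is at least $c\delta R/\sqrt M$. Hence $Q\ge C\sqrt M$ requires a larger $T$, and Corollary 1 applies. Requiring each term of the middle column to be $O(1/Q)$ gives the last column as a lower bound. Theorem 2 with $\ell\asymp\log(M\rho R/\epsilon)$ gives the upper bound. ∎

## References

[1] W. Shi, S. Zhou, Z. Niu, M. Jiang, and L. Geng, "Joint device scheduling and resource allocation for latency constrained wireless federated learning," arXiv:2007.07174, 2020.

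[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. Wang et al., "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, 2019.

[4] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," *IEEE INFOCOM*, 2022.

[5] B. Zhao et al., "Adaptive client sampling in federated learning via online learning with bandit feedback," arXiv:2112.14332, 2021.

[6] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Update aware device scheduling for federated learning at the wireless edge," *IEEE ISIT*, 2020.

[7] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *Trans. Mach. Learn. Res.*, 2022.

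[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[10] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, 2018.

[11] N. Wang and S. Zhang, "A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers," arXiv:2208.06524, 2022.

[12] C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour, "Cost-aware learning," arXiv:2604.28020, 2026.

[13] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[14] R. Wang, "Hessian-similar optimization with capped participation: Lower bounds and virtual masters," arXiv:2610.33835, 2026.

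[15] Y. Carmon and O. Hinder, "The price of adaptivity in stochastic convex optimization," *COLT*, 2024.

[16] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," *COLT*, 2021.

[17] L. Xiao and T. Zhang, "A proximal stochastic gradient method with progressive variance reduction," *SIAM J. Optim.*, 2014.

[18] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[19] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, 2013.

[20] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.
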